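# The Cost of Conditioning on Everything in Stochastic Composite Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A component of a stochastic composite likelihood predicts one set of variables from another, and the second set is almost always taken to be the complement of the first. We show that this choice can be exponentially wasteful. For an attractive Boltzmann machine of bounded degree, at any temperature, we prove that such components approach the efficiency of maximum likelihood only if they contain nearly all of the graph's treewidth, up to an additive error that is a small fraction of the number of variables. The bound holds for all block shapes, weights and selection distributions. On the square grid, when correlations decay, the least cost per variable of an efficiency loss $\epsilon$ is $\exp(\Theta(\epsilon^{-1/2}))$. On expanders it is exponential in the number of variables. We then give a consistent composite likelihood whose components leave some nearby variables out. Under decay of correlations it reduces these costs to a power of $1/\epsilon$ on the square grid and to a quantity independent of the number of variables on expanders.

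## 1 Introduction

Let $X^{(1)},\ldots,X^{(n)}$ be independent samples of an $m$-dimensional vector from a model $p_\theta$. The maximum likelihood estimator (mle) has asymptotic variance $I^{-1}$, the inverse Fisher information, which no regular estimator improves. For a Markov random field, however, computing the likelihood by variable elimination takes time exponential in the treewidth of the graph.

Dillon and Lebanon [7] replace the loglikelihood by a weighted, randomly selected sum of *likelihood objects* $\log p_\theta(X_A\mid X_B)$. Each choice of objects, weights and selection probabilities gives a point in the computation-accuracy plane. Their experiments display a region of this plane that appears to be unachievable.

Their definition allows any two disjoint sets $A$ and $B$. Their recommendation and experiments use $B=A^c$, as does the literature on block pseudo likelihood. We ask whether anything is lost by this convention. Leaving a variable out of both sets looks unattractive, since the variable must be summed over and its observed value goes unused.

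We show that a great deal can be lost. For attractive Boltzmann machines with decaying correlations, the cost per variable of a small efficiency loss $\epsilon$ on a large graph is as follows.

| Graph | Best policy with $B=A^c$ | A policy that leaves variables out |
|---|---|---|
| Square grid | $\exp(\Theta(\epsilon^{-1/2}))$ | $\epsilon^{-O(1)}$ |
| $d$-dimensional grid | $\exp(\Theta(\epsilon^{-(d-1)/2}))$ | $\exp(O(\log^{d-1}(1/\epsilon)))$ |
| Expander | $2^{\Theta(m)}$ | independent of $m$ |

Our main contribution is the lower bounds in the middle column. They need no decay of correlations, and they hold even when the policy is tuned to the true parameter.

## 2 Related Work

Composite likelihood [16] extends pseudo likelihood [3]. Larger blocks have been studied on lattices [12, 13] and in graphical models [15], including tree-shaped blocks that are large but cheap [1, 5]. More recently, Koehler, Heckett and Risteski [14] related the accuracy of pseudo likelihood to functional inequalities. Li et al. [17] proved, for one random block per sample, that larger uniform blocks reduce the variance, and bounded the variance by a Poincaré constant. These results analyze or compare given policies. We know of no earlier lower bound on the cost of near efficiency that covers all block shapes, weights and selection distributions.

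Our construction truncates the chain rule, an idea found in Vecchia's approximation [21] and in the sequential cavity method [10]. The closest statistical result is due to Ogden [19]. She showed that a reduced dependence approximation gives asymptotically valid inference at polynomial cost for the planar Ising model at high temperature and zero field. That method approximates the normalization term and must be refined as the data grow. Our objects are exact conditional probabilities, so the estimator is consistent at every fixed cost.

The proofs borrow three devices: Weitz's expansion over self-avoiding paths [22], correlated rounding in the manner of Kleinberg and Tardos [18], and Baker's shifted separators [2].

## 3 Stochastic Composite Likelihood

Let $G$ be a graph on $\{1,\ldots,m\}$ with degrees at most $\Delta$, where $\Delta\ge3$, and write $\operatorname{dist}$ for its distance. Let $\mathcal C$ be the collection of its vertices and edges, regarded as sets, and put $r=|\mathcal C|$. We consider the Boltzmann machine
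$$p_\theta(x)\propto\exp\Big(\sum_{U\in\mathcal C}\theta_UT_U(x)\Big),\qquad T_U(x)=\prod_{v\in U}x_v,\qquad x\in\{0,1\}^m .$$
All $r$ parameters are unknown, and their true values satisfy $|\theta_U|\le b$. Expectations are taken at the true parameter. We write $\mathbb E_S$ for conditional expectation given $X_S$.

**Definition 1.** A *policy* consists of pairs $(A_j,B_j)$ of disjoint vertex sets with $A_j\neq\emptyset$, weights $\beta_j>0$, and the distribution of a binary vector $Z=(Z_1,\ldots,Z_k)$ that is independent of $X$. Its estimator maximizes
$$\sum_{i=1}^n\sum_{j=1}^k\beta_jZ^{(i)}_j\log p_\theta\big(X^{(i)}_{A_j}\mid X^{(i)}_{B_j}\big)$$
over a compact set with the true parameter in its interior, where the $Z^{(i)}$ are independent copies of $Z$. The policy is *complementary* if $B_j=A_j^c$ for all $j$. In that case we call the sets $A_j$ *blocks*.

The score of one sample is
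$$\psi=\sum_j\beta_jZ_j\big(\mathbb E_{A_j\cup B_j}T-\mathbb E_{B_j}T\big).\tag{1}$$
Put $I=\operatorname{Var}T$, $\Sigma=\operatorname{Var}\psi$ and $H=\mathbb E[\psi T^\top]$. The matrix $H$ is the negative expected Hessian, and we consider only policies for which it is nonsingular. If the objects identify $\theta$, the estimator is consistent and asymptotically normal with variance $H^{-1}\Sigma H^{-1}$ [20, Chapter 5]. This is the variance in [7, Corollary 1]. The expression in [7, Proposition 2] omits the fluctuations of $Z$, and agrees with it when $Z$ is constant.

**Definition 2.** The accuracy and complexity of a policy are measured by
$$\operatorname{eff}=\frac{\det(H^{-1}\Sigma H^{-1})}{\det(I^{-1})},\qquad \operatorname{loss}=\frac1r\log\operatorname{eff},\qquad \operatorname{cost}=\mathbb E\sum_jZ_j\,|B_j^c|\,2^{\operatorname{tw}(B_j^c)},$$
where $\operatorname{tw}(M)$ is the treewidth of the subgraph induced by $M$.

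The ratio eff is the normalized asymptotic variance of [7]. A policy needs $e^{\operatorname{loss}}$ times as many samples as the mle to obtain a confidence ellipsoid of the same volume. The cost is the expected work of variable elimination per sample, up to factors polynomial in the treewidth. The full likelihood has loss $0$ and cost $m2^{\operatorname{tw}(G)}$.

**Definition 3.** The machine is *attractive* if $\theta_e\ge a>0$ for every edge $e$. It is *weakly coupled* if $(\Delta-1)\tanh(|\theta_e|/4)\le\rho<1$ for every edge. It has *decaying correlations* if it is weakly coupled, or if it is attractive and, for some $\mu>0$,
$$\sum_w\operatorname{Cov}(X_v,X_w)^{1/2}\,e^{\mu\operatorname{dist}(v,w)}\le K\quad\text{for all }v.\tag{2}$$

In terms of $\pm1$ spins the coupling of an edge is $\theta_e/4$, so weak coupling is the usual tree uniqueness condition.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\Delta$, $b$ and whichever of $a,\rho,K,\mu$ and the grid dimension appear in the hypotheses. They never depend on $m$ or on the policy.

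### 3.1 Boltzmann Machine Example

Take a path $u-v-w$ with positive edge weights, and let $\sigma$ be the logistic function. The derivative of $\log p_\theta(x_v\mid x_u,x_w)$ with respect to $\theta_{uv}$ is
$$x_ux_v-x_u\,\sigma(\theta_v+\theta_{uv}+\theta_{vw}x_w).$$
As a polynomial in $x$, it contains $x_ux_w$ with a negative coefficient. This monomial is not a sufficient statistic, so it contributes noise. In any attractive machine, every complementary object gives this coefficient a nonpositive value, and positive weights cannot cancel it.

The object $\log p_\theta(x_u\mid x_w)$ leaves $v$ out. Its derivative $\mathbb E_{\{u,w\}}T_{uv}-\mathbb E_{\{w\}}T_{uv}$ contains the same monomial with the opposite coefficient. The next two sections develop these two observations.

## 4 Accuracy and Complexity of Complementary Policies

Our first result applies to every graph of bounded degree. All proofs are in Appendix A.

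**Proposition 1.** *Let the machine be attractive and let $0<\epsilon\le1/2$. Every complementary policy with $\operatorname{loss}\le\epsilon$ satisfies*
$$\log_2(1+\operatorname{cost})\ \ge\ \mathbb E\max_{j:Z_j=1}\operatorname{tw}(A_j)\ \ge\ \operatorname{tw}(G)-\frac{Cm}{\log(1/\epsilon)}-\Delta-1,$$
*where an empty maximum is $0$. The same holds for weakly coupled machines with $|\theta_e|\ge a$ and arbitrary signs, provided that $G$ has girth at least $C\log(1/\epsilon)$.*

When the treewidth is proportional to $m$, a nearly efficient complementary policy therefore has nearly the same cost exponent as the full likelihood. The bound concerns the blocks selected for an average sample. It cannot be avoided by selecting expensive blocks rarely and weighting them heavily.

Some condition on signs or on short cycles is necessary. Take a cubic graph and replace each edge $uv$ by two paths of length two. Use $\pm1$ spins $s$, no fields, and couplings $J,J$ on one path and $J,-J$ on the other. The treewidth does not decrease. Summing out the two midpoints gives the constant $4\cosh 2J$.

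Now use as blocks the closed neighborhoods of the original vertices, all always selected. Given the exterior of the block at $u$, the spin $s_u$ is uniform, and each midpoint $y$ satisfies $\mathbb E[s_y\mid s_u,s_v]=\frac12\tanh(2J)(\pm s_u\pm s_v)$. The conditional means of $s_u,s_y,s_us_y,s_vs_y$ given the exterior are thus constants or multiples of $s_v$. Hence $\psi$ is a linear function of $T-\mathbb ET$, and this policy is exactly efficient at cost $O(m)$.

## 5 Consistency and Asymptotic Variance of the Buffered Policy

We now let each object leave out a buffer of nearby variables.

**Definition 4.** The *buffered policy* of radius $R$ has $m$ objects, each always selected and of weight one:
$$A_i=\{i\},\qquad B_i=\{1,\ldots,i-1\}\cup\{w:\operatorname{dist}(i,w)>R\}.$$

Radius $0$ gives pseudo likelihood, and infinite radius gives the full likelihood. The policy does not depend on $\theta$.

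**Proposition 2.** *For every $R$ the buffered objects identify $\theta$, so the estimator is consistent. If correlations decay, then for all $R\ge C$ the matrix $H$ is nonsingular and*
$$\operatorname{loss}\le Ce^{-cR}.$$

A radius of order $\log(1/\epsilon)$ thus gives loss at most $\epsilon\le 1/2$. Since $B_i^c$ lies in a ball of radius $R$, the cost is at most $m\exp(\epsilon^{-C})$ on every graph. It is at most $m\epsilon^{-C}$ when these balls are trees.

## 6 Tradeoffs for Grids and Expanders

On grids we can locate the boundary of the region achievable by complementary policies, up to constants in the exponent.

**Proposition 3.** *Let $G$ be the grid $\{1,\ldots,N\}^d$ with $d\ge2$, let the machine be attractive, and let $N^{-2}\le\epsilon\le c$.*

*(a) Every complementary policy with $\operatorname{loss}\le\epsilon$ has cost at least $m\exp(c\,\epsilon^{-(d-1)/2})$.*

*(b) If correlations decay, some complementary policy has $\operatorname{loss}\le\epsilon$ and cost at most $m\exp(C\epsilon^{-(d-1)/2})$.*

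*(c) If correlations decay, a buffered policy has $\operatorname{loss}\le\epsilon$ and cost at most $m\exp(C\log^{d-1}(1/\epsilon))$.*

On a grid, condition (2) amounts to exponential decay of covariances. The ferromagnetic Ising model on $\mathbb Z^d$ with a nonnegative uniform field has this property in its plus state everywhere except at the critical point [8]. By the GHS inequality [11], the covariances in a box with plus boundary conditions are no larger. All three parts therefore apply to these boxes at every noncritical parameter, including low temperatures.

The gap is also visible in the unnormalized measure of [7].

**Corollary 1.** *Consider attractive machines with decaying correlations on large square grids. A complementary policy with $\operatorname{eff}\le2$ costs at least $e^{c\sqrt m}$. A buffered policy attains $\operatorname{eff}\le1+1/m$ at cost $m^C$.*

This follows from Proposition 3(a) with $\epsilon=1/m$ and Proposition 2 with $R$ of order $\log m$.

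Bounded-degree expanders have treewidth proportional to $m$ [6]. For such graphs Propositions 1 and 2 give the following.

**Corollary 2.** *Consider attractive, weakly coupled machines with $\operatorname{tw}(G)\ge\gamma m$ for a fixed $\gamma>0$. There is $\epsilon_0>0$ such that, for large $m$, every complementary policy with $\operatorname{loss}\le\epsilon_0$ costs at least $2^{\gamma m/2}$. For every fixed $\epsilon>0$, a buffered policy attains $\operatorname{loss}\le\epsilon$ at cost $O(m)$.*

## 7 Discussion

Choosing blocks, weights and selection distributions optimally does not remove the barrier faced by complementary policies. Leaving variables out removes it with unit weights and no tuning. The general pairs $(A,B)$ of [7] are therefore an essential part of the framework.

The lower bounds concern a family of estimators evaluated by variable elimination. They are not hardness results for estimation by other means, such as Monte Carlo approximation of the mle. The buffered objective need not be concave, and our cost measure counts its evaluation, not its maximization. We do not know whether its cost is optimal among all policies.

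## A Proofs

Inner products and norms of random variables are those of $L^2$ under the joint law of $(X,Z)$. Put $\bar T=T-\mathbb ET$. For a function $F$ of $x$, let $D_vF=F|_{x_v=1}-F|_{x_v=0}$ and $D_U=\prod_{v\in U}D_v$.

### A.1 Preliminary Lemmas

Let $\mathcal T$ and $\mathcal S$ be the spans of the coordinates of $\bar T$ and $\psi$, with orthogonal projections $\Pi_{\mathcal T}$ and $\Pi_{\mathcal S}$. Both spaces have dimension $r$. The eigenvalues $y_1,\ldots,y_r\in(0,1]$ of $I^{-1}H\Sigma^{-1}H$ are the squared cosines of their principal angles. Therefore
$$\log\operatorname{eff}=-\sum_l\log y_l,\qquad \sum_l(1-y_l)=\operatorname{tr}\Pi_{\mathcal S}(1-\Pi_{\mathcal T})=\operatorname{tr}\Pi_{\mathcal T}(1-\Pi_{\mathcal S}).\tag{3}$$

**Lemma 1.** *(a) If $\phi_1,\phi_2,\ldots$ are orthogonal to $\mathcal T$ and their Gram matrix has norm at most $\Lambda$, then $\sum_i\|\Pi_{\mathcal S}\phi_i\|^2\le\Lambda\log\operatorname{eff}$.*

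*(b) If $\|\psi_U-\bar T_U\|\le\delta$ for all $U\in\mathcal C$, then $\operatorname{loss}\le\|I^{-1}\|\,\delta^2\,(1-\log\min_ly_l)$.*

**Proof.** For (a), we have $\sum_i\phi_i\otimes\phi_i\preceq\Lambda(1-\Pi_{\mathcal T})$. Take the trace against $\Pi_{\mathcal S}$, and use (3) and $1-y\le-\log y$.

For (b), the coordinates of $I^{-1/2}\bar T$ form an orthonormal basis of $\mathcal T$, and those of $I^{-1/2}\psi$ lie in $\mathcal S$. Hence
$$\sum_l(1-y_l)\le\mathbb E|I^{-1/2}(\psi-\bar T)|^2\le\|I^{-1}\|r\delta^2 .$$
Now use $-\log y\le(1-y)(1-\log y)$ on $(0,1]$. ∎

The next lemma represents discrete derivatives as inner products. For any set $U$ of one or two vertices, adjacent or not, define
$$\xi_U=\frac{\prod_{v\in U}(2X_v-1)}{p_\theta(X_U\mid X_{U^c})}.$$

**Lemma 2.** *We have $\langle\xi_U,F\rangle=\mathbb E\,D_UF$ for every $F$. The matrix with entries $|\langle\xi_U,\xi_{U'}\rangle|$ has row sums at most $C$. Moreover, $\|I^{-1}\|\le C$.*

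**Proof.** The identity follows by conditioning on $X_{U^c}$. Each $\xi_U$ is bounded by $C$ and depends only on $U$ and its neighbors. Thus $\langle\xi_{U'},\xi_U\rangle=\mathbb ED_{U'}\xi_U$ vanishes unless $U'$ lies within those at most $2\Delta+2$ vertices. This bounds the row sums.

For $f=\alpha^\top\bar T$ we have $\langle\xi_e,f\rangle=\alpha_e$ for each edge $e$, and $\langle\xi_v,f\rangle=\alpha_v+\sum_{u\sim v}\alpha_{uv}\mathbb EX_u$ for each vertex $v$. It follows that
$$|\alpha|^2\le C\sum_{U\in\mathcal C}\langle\xi_U,f\rangle^2\le C\|f\|^2=C\alpha^\top I\alpha .\qquad∎$$

A *reduced machine* on a vertex set $M$ has the original weights on the edges inside $M$. Its vertex parameters have the form $\theta_v+\sum_{u\notin M,\,u\sim v}\eta_{uv}\theta_{uv}$ with $\eta_{uv}\in\{0,1\}$. The conditional laws of $X_M$ given $X_{M^c}$ are examples. For a reduced machine $\nu$ and $w\in M$, put
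$$J_\nu(w,F)=\nu(F\mid x_w=1)-\nu(F\mid x_w=0).$$
The following is a version of Weitz's expansion [22].

**Lemma 3.** *We have $J_\nu(w,F)=\sum_\gamma\kappa_\gamma f_\gamma$, where $\gamma$ ranges over the self-avoiding paths in $M$ that start at $w$, including the trivial path. The number $f_\gamma$ is an average of values of $D_vF$, where $v$ is the last vertex of $\gamma$. The coefficient $\kappa_\gamma$ does not depend on $F$. It is a product of one factor for each edge $e$ of $\gamma$, and this factor has the sign of $\theta_e$ and absolute value in $[c|\theta_e|,\tanh(|\theta_e|/4)]$.*

**Proof.** We use induction on $|M|$. Let $v_1,\ldots,v_q$ be the neighbors of $w$ in $M$, and let $F^0=F|_{x_w=0}$. Let $\nu_l$ be the reduced machine on $M\setminus\{w\}$ obtained from $\nu$ by setting $\eta_{wv_i}=1$ exactly for $i\le l$. Then
$$J_\nu(w,F)=\nu(D_wF\mid x_w=1)+\sum_{l=1}^q\big(\nu_l(F^0)-\nu_{l-1}(F^0)\big).$$
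The machines $\nu_l$ and $\nu_{l-1}$ have the same conditional law given $x_{v_l}$. The $l$th difference therefore equals
$$\big(\sigma(t+\theta_{wv_l})-\sigma(t)\big)\,J_{\nu_l}(v_l,F^0),$$
where $t$ is the log odds of $x_{v_l}$ under $\nu_{l-1}$. We have $|t|\le(\Delta+1)b$ and $\max_t|\sigma(t+\theta)-\sigma(t)|=\tanh(|\theta|/4)$, so the first factor has the stated properties. Apply the induction hypothesis to the second. ∎

In particular, $J_\nu(w,x_v)$ is the sum of $\kappa_\gamma$ over the paths from $w$ to $v$.

### A.2 Lower Bounds

Fix a complementary policy and an integer $L\ge1$. A block $A$ *exposes* the edge $uv$ *through* $w$ if

- $v\in A$ and $u,w\notin A$;
- $w$ is distinct from $u$ and not adjacent to it;
- some path of at most $L$ edges joins $v$ to $w$, with all its vertices except $w$ in $A$.

Given $Z$, order the selected blocks by independent exponential clocks with rates $\beta_j$. An edge is *marked* if the first block that meets it exposes it. A vertex is *uncovered* if no selected block contains it.

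**Lemma 4.** *Let the machine be attractive and $\operatorname{loss}\le\epsilon\le1$. Then the expected total number of marked edges and uncovered vertices is at most $C^Lm\sqrt\epsilon$. The same holds for a weakly coupled machine with $|\theta_e|\ge a$ whose girth $g$ satisfies $g>2L$ and $\rho^g\le\sqrt\epsilon$.*

**Proof.** For $U\in\mathcal C$ put
$$W_U=\sum_{j:A_j\cap U\ne\emptyset}\beta_jZ_j,\qquad \omega_U=\|W_U\|,\qquad s_U^2=\frac{\operatorname{Var}W_U}{\omega_U^2}.$$
The function $T_U-\mathbb E_{B_j}T_U$ vanishes if $A_j$ misses $U$. Otherwise it takes values in $[-1,1]$, and $D_U$ maps it to $1$. By (1), $|\psi_U|\le W_U$ and $D_U\psi_U=W_U$. In particular $\omega_U>0$, and
$$|\langle\phi,\psi_U\rangle|\le\omega_U\|\Pi_{\mathcal S}\phi\|\quad\text{for every }\phi.\tag{4}$$

*Step 1: the total weights are nearly constant.* Whenever $s_U>0$, let
$$\phi_U=\xi_U\,\frac{W_U-\mathbb EW_U}{\sqrt{\operatorname{Var}W_U}}.$$
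Since $Z$ is independent of $X$, these variables are orthogonal to $\mathcal T$, and Lemma 2 bounds the norm of their Gram matrix by $C$. Also $\langle\phi_U,\psi_U\rangle=\sqrt{\operatorname{Var}W_U}$. Lemma 1(a) and (4) give
$$\sum_Us_U^2\le Cm\epsilon.\tag{5}$$

*Step 2: exposing blocks have little weight.* Consider triples $\tau=(u,v,w)$ such that $uv$ is an edge, $\operatorname{dist}(u,w)\ge2$ and $\operatorname{dist}(v,w)\le L$. There are at most $C^Lm$ of them. Let $W_\tau$ be the total weight of the selected blocks that expose $uv$ through $w$. By Lemma 2, $\xi_{\{u,w\}}$ is orthogonal to $\mathcal T$.

Apply $D_uD_w$ to $T_{uv}-\mathbb E_{B_j}T_{uv}$. The result is zero unless $u,w\in B_j$ and $v\in A_j$. In that case $\mathbb E_{B_j}T_{uv}=x_u\mathbb E_{B_j}X_v$, and the result is
$$-\,D_w\mathbb E_{B_j}X_v\big|_{x_u=1}.$$
By Lemma 3, this is minus the sum of $\kappa_\gamma$ over the paths from $w$ to $v$ in $A_j\cup\{w\}$. In an attractive machine every $\kappa_\gamma$ is positive, and a path of at most $L$ edges contributes at least $c^L$. Hence
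$$c^L\,\mathbb EW_\tau\le|\langle\xi_{\{u,w\}},\psi_{uv}\rangle|.\tag{6}$$
Each pair $\{u,w\}$ occurs in at most $2\Delta$ triples. Lemma 1(a), Lemma 2 and (4) now yield
$$\sum_\tau\Big(\frac{\mathbb EW_\tau}{\omega_{uv}}\Big)^2\le C^Lm\epsilon.\tag{7}$$

In the weakly coupled case, $G$ contains just one path of at most $L$ edges from $w$ to $v$. Its contribution has the same sign for every block. All other paths have at least $g-L$ edges and contribute at most $C\rho^{g-L}$ in total absolute value. So (6) holds with $C\rho^{g-L}\omega_{uv}$ added on the right, and (7) follows because $\rho^g\le\sqrt\epsilon$.

*Step 3: rounding.* Let $W_e'\le W_e$ be the total weight of the selected blocks that expose $e$. Given $Z$, the edge is marked with probability $W'_e/W_e$, where $0/0=0$. We have
$$\frac{W'_e}{W_e}\le\frac{W'_e}{\omega_e}+\Big|1-\frac{W_e}{\omega_e}\Big|,\qquad \mathbb E\Big(1-\frac{W_e}{\omega_e}\Big)^2=2\Big(1-\frac{\mathbb EW_e}{\omega_e}\Big)\le2s_e^2 .$$
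Thus $e$ is marked with probability at most $\sqrt2\,s_e+\sum_\tau\mathbb EW_\tau/\omega_e$, the sum being over triples with $\{u,v\}=e$. A vertex $v$ is uncovered with probability $\Pr(W_v=0)\le s_v^2$. Sum these bounds, and apply the Cauchy–Schwarz inequality with (5) and (7). ∎

**Proof of Proposition 1.** The first inequality follows from Jensen's inequality. For the second we may assume that $\epsilon$ is small, since otherwise a large $C$ makes it trivial. We construct a small random vertex set whose removal leaves a graph of treewidth little more than that of the selected blocks.

Assign each covered vertex to the first block containing it. A *piece* is a connected component of the set of vertices assigned to one block. For a piece $P$, let $\partial P$ be the set of its neighbors that are assigned to later blocks. If $u\in\partial P$ is adjacent to $v\in P$, then the block of $P$ is the first to meet $uv$, and it does not contain $u$. We charge such an edge to $P$. No edge is charged twice.

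Let $Y$ be the union of the uncovered vertices and all sets $\partial P$ that are not cliques. We bound the contribution of each piece.

Suppose that $|P|\le L$ and $\partial P$ is not a clique. Two nonadjacent vertices of $\partial P$ are joined through $P$, so some edge charged to $P$ is marked. In this case $|\partial P|\le\Delta L$.

Suppose that $|P|>L$. For each $u\in\partial P$ choose a neighbor $v(u)\in P$. If the edge $uv(u)$ is unmarked, take the ball of radius $\lfloor(L-1)/2\rfloor$ around $v(u)$ in the graph induced by $P$. This ball has at least $L/2$ vertices. If the balls of $u$ and $w$ intersect, then a path of at most $L$ edges joins $v(u)$ to $w$ through $P$. Since $uv(u)$ is unmarked, $w$ is equal or adjacent to $u$. Each vertex of $P$ therefore lies in at most $\Delta+1$ balls. So at most $2(\Delta+1)|P|/L$ of the chosen edges are unmarked.

Summing over pieces,
$$|Y|\le\#\{\text{uncovered vertices}\}+\Delta L\,\#\{\text{marked edges}\}+2(\Delta+1)m/L .$$
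Take $L=\lfloor c\log(1/\epsilon)\rfloor$ with $c$ small. Lemma 4 gives $\mathbb E|Y|\le Cm/\log(1/\epsilon)$. In the signed case, the girth assumption supplies the hypotheses of that lemma.

Now build $G-Y$ by adding the sets $P\setminus Y$, from the last block to the first. Each is attached to the earlier construction only through $\partial P\setminus Y$. This set is a possibly empty clique of at most $\Delta+1$ vertices, so it lies in one bag of any tree decomposition of the graph built so far. Add it to every bag of an optimal decomposition of $P\setminus Y$, and join that decomposition to this bag. We obtain
$$\operatorname{tw}(G)-|Y|\le\operatorname{tw}(G-Y)\le\max_{j:Z_j=1}\operatorname{tw}(A_j)+\Delta+1 .$$
Taking expectations completes the proof. ∎

**Proof of Proposition 3(a).** Take $L=3^d$. For an interior point $z$ of the grid, let $Q_z=z+\{-1,0,1\}^d$. This cube remains connected when a clique, which has at most two vertices, is removed. For $d=2$ this is seen by inspection, and for $d\ge3$ the cube is 3-connected.

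Call $z$ *clean* if $Q_z$ contains no marked edge and no uncovered vertex. By Lemma 4, the expected number of interior points that are not clean is at most $Cm\sqrt\epsilon$.

For clean $z$, let $A(z)$ be the first block that meets $Q_z$. It exposes no edge of $Q_z$, since such an edge would be marked. The neighbors within $Q_z$ of a component of $Q_z\cap A(z)$ therefore form a clique. Removing this clique leaves the cube connected, so the component is all of the remainder. Thus $Q_z\cap A(z)$ is connected and misses at most two vertices of $Q_z$.

The cubes of adjacent points $z,z'$ share at least six vertices. If both points are clean, each of $A(z)$ and $A(z')$ meets both cubes. Hence $A(z)=A(z')$, and this block contains a common vertex of the two cubes.

A connected set $F$ of clean points thus has a single block $A$. In a tree decomposition of $A$, replace each vertex $v$ by the at most $3^d$ points $z\in F$ with $v\in Q_z$. By the preceding two paragraphs, the result is a tree decomposition of $F$. Therefore
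$$\operatorname{tw}(F)+1\le3^d(\operatorname{tw}(A)+1).\tag{8}$$

A grid of side $\ell\ge2$ has treewidth at least $c_0\ell^{d-1}$, with $c_0>0$ depending only on $d$. This is a standard consequence of the isoperimetric inequality [4]. Put $\ell=\lfloor c_1/\sqrt\epsilon\rfloor$, with $c_1$ small. The assumptions on $\epsilon$ ensure that $\ell$ is large and $\ell+2\le N$.

Choose at least $cm/\ell^d$ disjoint boxes of side $\ell+2$. Call a box *good* if at most $c_0\ell^{d-1}/2$ of its $\ell^d$ inner points are not clean. The expected number of other boxes is at most $Cm\sqrt\epsilon/\ell^{d-1}$. For small $c_1$ this is at most half of the boxes.

In a good box, some component of the clean inner points has treewidth at least $c_0\ell^{d-1}/2$. By (8), the box contains a vertex of a selected block of treewidth at least $c\ell^{d-1}-1$. The boxes are disjoint, so
$$\operatorname{cost}\ge cm\,\ell^{-d}\,2^{c\ell^{d-1}}\ge m\exp(c\,\epsilon^{-(d-1)/2}).\qquad∎$$

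### A.3 Upper Bounds

Both forms of decaying correlations enter only through the next lemma.

**Lemma 5.** *If correlations decay, there are a constant $\mu>0$ and a symmetric nonnegative matrix $\Gamma$ such that $\sum_w\Gamma_{vw}e^{\mu\operatorname{dist}(v,w)}\le C$ for all $v$, and*
$$\|\mathbb E_{S\cup\{w\}}F-\mathbb E_SF\|\le\sum_v\Gamma_{vw}\|D_vF\|_\infty\tag{9}$$
*for all $F,S,w$. Consequently,*
$$\operatorname{Var}F\le C\sum_v\|D_vF\|_\infty^2.\tag{10}$$

**Proof.** Let $w\notin S$, and let $\nu$ be the conditional law given $X_S$. The difference in (9) equals $(X_w-\mathbb E_SX_w)J_\nu(w,F)$.

Under weak coupling, let $\Gamma_{vw}$ be the sum of $\prod_{e\in\gamma}\tanh(|\theta_e|/4)$ over self-avoiding paths $\gamma$ from $v$ to $w$. Lemma 3 gives (9). The paths of length $h$ from a fixed vertex have total weight at most $2\rho^h$. Any $\mu>0$ with $\rho e^\mu<1$ therefore works.

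In the attractive case, Lemma 3 gives $|J_\nu(w,F)|\le\sum_{v\notin S}J_\nu(w,x_v)\|D_vF\|_\infty$. Since $0\le J_\nu(w,x_v)\le1$,
$$\|(X_w-\mathbb E_SX_w)J_\nu(w,x_v)\|^2\le\mathbb E\operatorname{Cov}(X_v,X_w\mid X_S)\le\operatorname{Cov}(X_v,X_w).$$
The last step holds because $\mathbb E_SX_v$ and $\mathbb E_SX_w$ are increasing functions, and so have nonnegative covariance by the FKG inequality [9]. Take $\Gamma_{vw}=\operatorname{Cov}(X_v,X_w)^{1/2}$.

For (10), reveal the variables one at a time. The increments are orthogonal and satisfy (9), and $\|\Gamma\|\le C$. ∎

For $U\in\mathcal C$, write $\Gamma_{Uw}=\sum_{v\in U}\Gamma_{vw}$. This is the right side of (9) for $F=T_U$. The matrix with entries $\Gamma_{Uw}e^{\mu\operatorname{dist}(U,w)}$ has row and column sums at most $C$.

**Proof of Proposition 2.** *Identifiability.* We claim that conditionals $p(x_i\mid x_{B_i})$ with $B_i\supseteq\{1,\ldots,i-1\}$ determine any positive distribution $p$. This is clear for $m=1$. By induction, the conditionals with $i\ge2$ determine $p(x_2,\ldots,x_m\mid x_1)$, and hence $p(x_{B_1}\mid x_1)$. Together with $p(x_1\mid x_{B_1})$, this gives the odds of $x_1$ by Bayes' rule. Finally, $p_\theta$ determines $\theta$.

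*The score.* Define the orthogonal projections
$$P_i=\mathbb E_{B_i\cup\{i\}}-\mathbb E_{B_i},\qquad P_i^*=\mathbb E_{\{1,\ldots,i\}}-\mathbb E_{\{1,\ldots,i-1\}}.$$
Then $\psi=\sum_iP_iT$ and $\bar T=\sum_iP_i^*T$. By (9), both $\|P_iT_U\|$ and $\|P_i^*T_U\|$ are at most $\Gamma_{Ui}$. So, for any integer $0\le h\le R$, the indices with $\operatorname{dist}(U,i)>h$ contribute at most $Ce^{-\mu h}$ to $\|\psi_U-\bar T_U\|$.

If $\operatorname{dist}(U,i)\le h$, every $w$ with $\operatorname{dist}(i,w)>R$ has $\operatorname{dist}(U,w)\ge R-h$. Adding these vertices to the conditioning one at a time and using (9) gives $\|(P_i-P_i^*)T_U\|\le Ce^{-\mu(R-h)}$. There are at most $C\Delta^h$ such indices $i$. Taking $h$ to be a small fixed fraction of $R$, we obtain
$$\delta:=\max_U\|\psi_U-\bar T_U\|\le Ce^{-\mu h}+C\Delta^he^{-\mu(R-h)}\le Ce^{-cR}.$$

*The smallest cosine.* The entries of the symmetric matrix $H-I=\mathbb E[(\psi-\bar T)\bar T^\top]$ are at most $\delta$ in absolute value. Also,
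$$H_{UU'}=\sum_i\langle P_iT_U,P_iT_{U'}\rangle,\qquad I_{UU'}=\sum_i\langle P_i^*T_U,P_i^*T_{U'}\rangle,$$
and both are bounded in absolute value by $\sum_i\Gamma_{Ui}\Gamma_{U'i}$. Splitting each row of $H-I$ at distance $h$ gives $\|H-I\|\le C\Delta^h\delta+Ce^{-\mu h}$. Choose first $h$ and then $R$ large. By Lemma 2, the smallest eigenvalue of $H$ is at least $c$ for all $R\ge C$.

By the Markov property, $P_iT_U$ vanishes unless $\operatorname{dist}(U,i)\le R$, and it depends only on variables within distance $R+1$ of $i$. Thus $|\psi_U|\le e^{CR}$, and $\psi_U$ depends only on variables within distance $2R+1$ of $U$. Applying (10) to linear combinations of the $\psi_U$ and of the $T_U$ gives $\|\Sigma\|\le e^{CR}$ and $\|I\|\le C$.

It follows that $\min_ly_l\ge e^{-CR}$. Lemma 1(b) and Lemma 2 now give $\operatorname{loss}\le CR\delta^2\le Ce^{-cR}$. ∎

**Proof of Proposition 3(b).** Fix an integer $\ell>d$. For $s=1,\ldots,\ell$, let $B_s$ be the set of grid points with some coordinate congruent to $s$ modulo $\ell$. Always select all the blocks $A_s=B_s^c$, each with weight $1/\ell$.

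Each vertex lies in at most $d$ of the sets $B_s$. It therefore lies in some block, so the objects determine all single-site conditionals and identify $\theta$. The components of each block are boxes with sides less than $\ell$. Hence $\operatorname{cost}\le\ell m2^{\ell^{d-1}}$.

By (1), $\bar T-\psi=\ell^{-1}\sum_s\mathbb E_{B_s}\bar T$. Revealing each $B_s$ one vertex at a time and using (9) gives
$$\|\bar T_U-\psi_U\|\le\frac1\ell\sum_s\sum_{w\in B_s}\Gamma_{Uw}\le\frac C\ell .$$
For $f=\alpha^\top\bar T$, convexity, orthogonality of the increments and Lemma 2 give
$$\|f-\alpha^\top\psi\|^2\le\frac1\ell\sum_s\|\mathbb E_{B_s}f\|^2\le\frac d\ell\sum_w\Big(\sum_U\Gamma_{Uw}|\alpha_U|\Big)^2\le\frac C\ell\|f\|^2 .$$
For large $\ell$, the matrix $H$ is therefore nonsingular and $\min_ly_l\ge1/2$. Lemma 1(b) yields $\operatorname{loss}\le C/\ell^2$. Take $\ell=\lceil C/\sqrt\epsilon\rceil$. ∎

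**Proof of Proposition 3(c).** A ball of radius $R$ in the grid has at most $(2R+1)^d$ vertices and treewidth at most $(2R+1)^{d-1}$. Apply Proposition 2 with $R=\lceil C\log(1/\epsilon)\rceil$. ∎
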